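\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\risk}{Risk}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ah}{\hat A}
\newcommand{\ind}{\mathbf{1}}

\title{Nuclear Norm Matrix Completion\\ without Incoherence or Entrywise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

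\begin{document}
\maketitle

\begin{abstract}
Optimal rates for nuclear norm penalized least squares in matrix completion are known when the target is incoherent, or when an entrywise constraint is added to the program. We show that both can be dropped. Let the target be any $m_1\times m_2$ matrix of rank $r$ with entries in $[-a,a]$, and put $m=\min(m_1,m_2)$, $M=\max(m_1,m_2)$. Suppose that $n$ entries are sampled uniformly with replacement, with sub-Gaussian noise of level $\sigma$, and that $m\log^2(m_1+m_2)\le n\le m_1m_2$. With a suitable penalty, any solution of the unconstrained program, clipped afterwards to $[-a,a]$, has expected mean squared error $O(\max(a^2,\sigma^2)rM/n)$. This is the minimax rate whenever it is below the trivial bound $a^2$. Without clipping, we prove the same bound up to a factor $\log^2(n/m)$. Both bounds also hold for the square-root estimator, whose program involves none of $r,a,\sigma$, and for exact nuclear norm minimization from noiseless data. They extend to approximately low-rank targets and to a standard class of unknown non-uniform sampling distributions. The main tool is an approximate dual certificate that exists for every matrix.
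\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of nuclear norm methods for matrix completion has two branches. The first studies the convex program in its plain form and assumes that the singular vectors of the target are incoherent \cite{CR,Gross,CP,CCFMY}. The second assumes only that the entries of the target are bounded, and writes this bound into the program as a constraint \cite{NW,Klopp,LW}. Each branch has recently lost its superfluous logarithm. In the first, the optimal sample size for exact recovery was obtained in \cite{Hariri,Yan}. In the second, Liu and Weng \cite{LW} used the concentration inequalities of \cite{BrvH} to show that three constrained estimators attain the minimax rate.

Neither branch says how well the plain program estimates a general bounded low-rank matrix. We answer this question.

\subsection*{Problem setup}

The target is a matrix $A_0\in\Rb^{m_1\times m_2}$ whose largest absolute entry satisfies $\|A_0\|_\infty\le a$, where $a>0$. The data are $n$ independent and identically distributed pairs $(X_i,Y_i)$ with
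\[
Y_i=\la X_i,A_0\ra+\xi_i .
\]
Here $X_i=e_je_k^T$ with probability $P_{jk}$, so that $Y_i$ is a noisy reading of one random entry. The probabilities $P_{jk}$ are unknown. We write $m=\min(m_1,m_2)$, $M=\max(m_1,m_2)$ and $d=m_1+m_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Our main object is
\begin{equation}\label{est:ls}
\Ah\in\argmin_{A\in\Rb^{m_1\times m_2}}\Big\{\frac1n\sum_{i=1}^n(Y_i-\la X_i,A\ra)^2+\lambda\|A\|_*\Big\}.
\end{equation}
This is the program behind Soft-Impute \cite{MHT}.

\subsection*{The entrywise constraint issue}

The analyses in \cite{NW,Klopp,LW} restrict the minimization in \eqref{est:ls} by a constraint such as $\|A\|_\infty\le a$. This adds $m_1m_2$ constraints and a tuning parameter, and the proximal step is no longer one thresholded singular value decomposition. The proofs need the restriction because an error matrix can hide large values on the unobserved entries.

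The plain program can indeed produce such values. Consider the $m\times m$ matrix of rank two whose upper left corner is $0$, whose other entries in the first row and column are $a$, and whose remaining entries are $a/\sqrt{m-1}$. Put $b=a\sqrt{m-1}$. If the corner is replaced by $x$, the nuclear norm is $\sqrt{(x-b)^2+4b^2}$ for $x\le b$ and $x+b$ for $x\ge b$. So when only the corner is missing, nuclear norm minimization fills it with $a\sqrt{m-1}$.

Several earlier results avoid the constraint in other ways. Chen et al.\ \cite{CCFMY} analyze \eqref{est:ls}, and Yang and Ma \cite{YM} its square-root version, for incoherent targets whose smallest nonzero singular value is well above the noise. Their sample size is quadratic in the rank and grows with the condition number. Rohde and Tsybakov \cite{RT} bound the error on the observed entries. Koltchinskii, Lounici and Tsybakov \cite{KLT} change the loss, using a known sampling distribution. Foygel and Srebro \cite{FS} obtain fast rates at low noise, up to logarithms, by replacing the nuclear norm with the max norm. Kelner et al.\ \cite{Kelner} complete most rows and columns of an arbitrary low-rank matrix by a different algorithm. We know of no published bound of order $rM/n$ for \eqref{est:ls} over all bounded matrices of rank $r$, even with extra logarithmic factors.

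\subsection*{Our contribution}

We treat three unconstrained programs:
\begin{itemize}
\item penalized least squares \eqref{est:ls}, with any penalty above the noise level;
\item the square-root estimator, whose penalty does not involve $r$, $a$ or $\sigma$;
\item nuclear norm minimization subject to matching noiseless observations \cite{CR}.
\end{itemize}
We assume sub-Gaussian noise, a slightly weaker form of the sampling conditions of \cite{LW}, and $m\log^2d\le n\le m_1m_2$. For each program, the clipped solution satisfies in expectation the logarithm-free bound that \cite{LW} proves for constrained estimators. The unclipped solution satisfies it up to a factor $\log^2(n/m)$. Nothing is assumed about the singular vectors or the singular values of $A_0$.

Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conc} lists what remains open.

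\section{Main Results}\label{sec:main}

Throughout the paper,
\begin{equation}\label{eq:n}
\max(3,\,m\log^2d)\le n\le m_1m_2 .
\end{equation}

\begin{assumption}\label{as:X}
There are constants $L_2,L_3$ and a number $\mu\ge1$, which may vary with the other parameters, such that for all $j,k$,
\[
\sum_{k'}P_{jk'}\le\frac{L_2}m,\qquad \sum_{j'}P_{j'k}\le\frac{L_2}m,\qquad
\frac1{\mu m_1m_2}\le P_{jk}\le\frac{L_3}{m\log d}.
\]
\end{assumption}

\begin{assumption}\label{as:noise}
The noise has $\Eb[\xi_i\mid X_i]=0$ and $\Eb\xi_i^2=\sigma^2\ge0$. For a constant $L_1$ and all $t\in\Rb$, we have $\Eb[e^{t\xi_i}\mid X_i]\le\exp(L_1^2\sigma^2t^2)$.
\end{assumption}

These are the assumptions of \cite{LW}, with $\log^3d$ relaxed to $\log d$ in the upper bound on $P_{jk}$. Uniform sampling satisfies Assumption \ref{as:X} with $\mu=L_2=L_3=1$. The constants $c,C,C_1,\dots$, and those hidden in $\lesssim$, depend only on $L_1,L_2,L_3$.

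Let $[A]_a$ be the matrix obtained by projecting each entry of $A$ onto $[-a,a]$. Fix any $r\in\{1,\dots,m\}$, and let $R_r$ be the sum of all but the $r$ largest singular values of $A_0$. Thus $R_r=0$ if $\rank(A_0)\le r$. Define
\[
\risk(\Ah)=\frac{\Eb\|\Ah-A_0\|_F^2}{m_1m_2},\qquad
\varepsilon(\alpha)=\frac{\mu^2\alpha^2rM}{n}+\frac{\mu\alpha R_r}{\sqrt{nm}} .
\]
Minimizers need not be unique. Every result holds for any measurable choice of minimizer.

\subsection{Matrix completion with known variance}

\begin{theorem}\label{thm:ls}
Let \eqref{eq:n} and Assumptions \ref{as:X} and \ref{as:noise} hold, and let $\|A_0\|_\infty\le a$. There are $C_1,C_2$ with the following property. Suppose that $\lambda>0$ and $\lambda\ge C_1\sigma/\sqrt{nm}$, and put $\alpha=\max(a,\sigma,\lambda\sqrt{nm})$. Then the estimator \eqref{est:ls} satisfies
\[
\risk([\Ah]_a)\le C_2\,\varepsilon(\alpha),\qquad
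\risk(\Ah)\le C_2\,\varepsilon(\alpha)\log^2(n/m).
\]
In particular, if $\rank(A_0)\le r$, $\sigma>0$ and $\lambda=C_1\sigma/\sqrt{nm}$, then
\begin{equation}\label{eq:rate}
\risk([\Ah]_a)\lesssim\frac{\mu^2\max(a^2,\sigma^2)\,rM}{n}.
\end{equation}
\end{theorem}

The corresponding result for the constrained program is the following.

\begin{theorem}[Theorem 2.3 in \cite{LW}]\label{thm:LW}
Let Assumptions \ref{as:X} and \ref{as:noise} hold, with $P_{jk}\le L_3/(m\log^3d)$. Let $\rank(A_0)\le r$, $\|A_0\|_\infty\le a$ and $n\ge C_1m\log^4d\,\log(nd)$. Let $\tilde A$ minimize the objective in \eqref{est:ls} over $\{\|A\|_\infty\le a\}$, with $\lambda=C_2\sigma/\sqrt{nm}$. Then, with probability at least $1-2/d$,
\[
\frac{\|\tilde A-A_0\|_F^2}{m_1m_2}\lesssim\frac{\mu^2\max(a^2,\sigma^2)\,rM}{n}.
\]
\end{theorem}

To judge \eqref{eq:rate}, we record a lower bound. It is a routine variant of the block construction in \cite{KLT}, and we claim no novelty for it.

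\begin{proposition}\label{prop:low}
Let \eqref{eq:n} hold, let the sampling be uniform, and let the noise be $N(0,\sigma^2)$ and independent of the design, with $\sigma\ge0$. If $\max(a^2,\sigma^2)rM/n\le a^2$, then
\[
\inf_{\Ah}\ \sup_{\rank(A_0)\le r,\ \|A_0\|_\infty\le a}\risk(\Ah)\ \ge\ c\,\frac{\max(a^2,\sigma^2)\,rM}{n}.
\]
\end{proposition}

We add four remarks on these statements.
\begin{enumerate}
\item Under uniform sampling, the clipped solution of \eqref{est:ls} is minimax rate optimal in all of $a,\sigma,r,M,n$. The bound $a$ is used only after the optimization.
\item The rank enters linearly, and may be as large as a constant multiple of $n/M$. No logarithm of the rank or the dimension appears in \eqref{eq:rate}.
\item Theorem \ref{thm:ls} needs fewer observations than Theorem \ref{thm:LW}, and it covers targets of full rank. On the other hand, it bounds the expected error rather than its tail, and it is limited to $n\le m_1m_2$.
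\item For incoherent, well-conditioned targets of small rank, the bound in \cite{CCFMY} is proportional to $\sigma^2$, and so is better when $\sigma\ll a$. By Proposition \ref{prop:low}, no such bound holds over the class considered here.
\end{enumerate}

\subsection{Matrix completion with unknown variance}

The square-root estimator of \cite{Klopp,LW} removes $\sigma$ from the penalty but keeps $a$ in the constraint. Without the constraint, it is
\begin{equation}\label{est:sq}
\Ah_S\in\argmin_{A\in\Rb^{m_1\times m_2}}\Bigg\{\sqrt{\frac1n\sum_{i=1}^n(Y_i-\la X_i,A\ra)^2}+\lambda\|A\|_*\Bigg\}.
\end{equation}

\begin{theorem}\label{thm:sq}
Let \eqref{eq:n} and Assumptions \ref{as:X} and \ref{as:noise} hold, with $\sigma>0$ and $\|A_0\|_\infty\le a$. There are $C_1,C_2$ with the following property. If $\lambda=K/\sqrt{nm}$ with $K\ge C_1$, and $\alpha=K\max(a,\sigma)$, then
\[
\risk([\Ah_S]_a)\le C_2\,\varepsilon(\alpha),\qquad
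\risk(\Ah_S)\le C_2\,\varepsilon(\alpha)\log^2(n/m).
\]
\end{theorem}

For $K=C_1$ and $R_r=0$, the first bound has the order of \cite[Theorem 2.5]{LW}. The second concerns an estimator that uses none of $r,a,\sigma,\mu$.

\subsection{Matrix completion without noise}

When $\sigma=0$, we consider the program of Cand\`es and Recht \cite{CR}:
\begin{equation}\label{est:ex}
\Ah_E\in\argmin\big\{\|A\|_*:\ \la X_i,A\ra=Y_i\text{ for all }i\big\}.
\end{equation}

\begin{theorem}\label{thm:ex}
Let \eqref{eq:n} and Assumption \ref{as:X} hold, with $\sigma=0$ and $\|A_0\|_\infty\le a$. Put $\hat a=\max_i|Y_i|$. Then
\[
\risk([\Ah_E]_{\hat a})\le C\,\varepsilon(a),\qquad
\risk(\Ah_E)\le C\,\varepsilon(a)\log^2(n/m).
\]
\end{theorem}

For a target with incoherence parameter $\mu_0$, exact recovery takes an order of $\mu_0rM\log d$ uniform observations \cite{Hariri,Yan}. Theorem \ref{thm:ex} describes the program \eqref{est:ex} when the sample is smaller or the target is coherent. Under uniform sampling, its solution, clipped at the largest observed magnitude, has risk $O(a^2rM/n)$ for every bounded target of rank $r$. This procedure has no parameters, and by Proposition \ref{prop:low} its rate is optimal for $n\ge rM$.

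\section{Proofs}\label{sec:proofs}

Write $\Delta=\Ah-A_0$. The usual argument bounds $\|A_0\|_*-\|\Ah\|_*$ by a multiple of $\sqrt r\|\Delta\|_F$, and then compares $\|\Delta\|_F$ with the error on the sample. The comparison needs $\|\Delta\|_\infty\lesssim a$. We proceed differently, in three steps.
\begin{itemize}
\item[(1)] \emph{An implicit constraint.} The optimality conditions bound the diagonal of the semidefinite lift of $\Ah$ by a quantity of order $\max(a,\sigma)\sqrt{n/m}$.
\item[(2)] \emph{An approximate dual certificate.} We take one step of the golfing scheme \cite{Gross}. Without incoherence, the result need not be close to a subgradient in spectral norm. We show that it is still accurate enough against lifts with bounded diagonal. This bounds $\|A_0\|_*-\|\Ah\|_*$ in terms of the error on the sample.
\item[(3)] \emph{Restricted strong convexity modulo the tangent space.} We pass from the sample to the whole matrix by an inequality that holds for all matrices, bounded or not.
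\end{itemize}

We use the following notation. Put
\[
h=\sqrt{n/m},\qquad \kappa=\frac{\mu r m_1m_2}{n},\qquad s=\max(a,\sigma),\qquad \ell=\log(e+n/\kappa).
\]
By \eqref{eq:n}, we have $1\le\log d\le h\le d$, $n\le d^2$ and $\kappa\ge r$. Moreover $h^2\kappa=\mu rM\ge rd/2$, and $\ell\lesssim\log(n/m)$ because $n/\kappa\le(n/m)^2$. Let $\cX B=(\la X_i,B\ra)_{i\le n}$, with adjoint $\cX^*w=\sum_iw_iX_i$. The Euclidean norm of a vector is $|\cdot|$.

Let the columns of $U$ and $V$ be $r$ leading left and right singular vectors of $A_0$, and put $\Phi=UV^T$. The tangent space $T=\{UB_1^T+B_2V^T\}$ has dimension at most $rd$. Define
\[
\rho(B)=\|(I-UU^T)B(I-VV^T)\|_*,\qquad \Psi(B)=\|B\|_*-\la\Phi,B\ra .
\]
If $N\perp T$, then $\la N,B\ra\le\|N\|\rho(B)$. If also $\|N\|\le1$, then $\|\Phi+N\|\le1$. Taking the supremum over such $N$ gives $\rho(B)\le\Psi(B)$. Note that $\rho(A_0)=\Psi(A_0)=R_r$.

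For a symmetric $d\times d$ matrix $W$, let $W^\circ$ be its upper right $m_1\times m_2$ block. Put
\[
W(B)=\begin{pmatrix}(BB^T)^{1/2}&B\\B^T&(B^TB)^{1/2}\end{pmatrix},\qquad
S=\frac12\begin{pmatrix}I&-\Phi\\-\Phi^T&I\end{pmatrix},
\]
and $\cE=\{W\succeq0:\max_jW_{jj}\le1\}$. Then $W(B)\succeq0$ and $\Psi(B)=\la S,W(B)\ra$. The eigenvalues of $S$ lie in $\{0,\frac12,1\}$, and its kernel has dimension $r$.

\subsection{Proof of Theorems \ref{thm:ls}, \ref{thm:sq} and \ref{thm:ex}}

For an observed entry $(j,k)$, let $\bar Y_{jk}$ be the average of its observations. Call $\Ah$ \emph{stationary} if some $\hat Z\in\partial\|\Ah\|_*$ vanishes on the unobserved entries and satisfies $\hat Z_{jk}(\bar Y_{jk}-\Ah_{jk})\ge0$ on the observed ones. The three theorems follow from one general bound, in which $c_0\ge1$ is the constant of Lemma \ref{lem:noise} below.

\begin{lemma}\label{lem:gen}
Let \eqref{eq:n} and Assumptions \ref{as:X} and \ref{as:noise} hold, and let $\alpha\ge s$. Let $\Ah$ be a stationary estimator. Suppose that, with probability at least $1-Cd^{-10}$, there is a possibly random $\theta>0$ such that
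\begin{equation}\label{eq:basic}
4c_0\sigma h\le\theta\le\alpha h,\qquad
\tfrac12|Y-\cX\Ah|^2+\theta\|\Ah\|_*\le\tfrac12|\xi|^2+\theta\|A_0\|_* .
\end{equation}
Then
\[
\frac1{m_1m_2}\Eb\sum_{j,k}\min(\Delta_{jk}^2,4a^2)\lesssim\varepsilon(\alpha),\qquad
\risk(\Ah)\lesssim\ell^2\varepsilon(\alpha).
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:ls}, \ref{thm:sq} and \ref{thm:ex}]
For each of the three programs, the optimality condition provides $w\in\Rb^n$ with $\cX^*w\in\partial\|\Ah\|_*$. Either $w$ is a positive multiple of the residual $Y-\cX\Ah$, or the residual is zero. In both cases $\Ah$ is stationary. Each entry of $[\Ah]_a-A_0$ is at most $\min(|\Delta_{jk}|,2a)$ in absolute value. It therefore remains to check \eqref{eq:basic}.

For Theorem \ref{thm:ls}, take $\theta=n\lambda/2$ and $C_1=8c_0$.

For Theorem \ref{thm:sq}, the estimator minimizes $|Y-\cX A|+Km^{-1/2}\|A\|_*$. Comparison with $A=0$ gives $|Y-\cX\Ah_S|\le|Y|\le a\sqrt n+|\xi|$. Now compare with $A=A_0$, and multiply the resulting inequality by $(|Y-\cX\Ah_S|+|\xi|)/2$. This gives the last inequality in \eqref{eq:basic} with
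\[
\theta=\frac{K(|Y-\cX\Ah_S|+|\xi|)}{2\sqrt m}.
\]
By Bernstein's inequality for the variables $\xi_i^2$, we have $\sigma\sqrt n/2\le|\xi|\le2\sigma\sqrt n$ outside an event of probability $2e^{-cn}\lesssim d^{-10}$. Then $K\sigma h/4\le\theta\le3Ksh$. Take $C_1=16c_0$ and apply Lemma \ref{lem:gen} with $3Ks$ in place of $\alpha$.

For Theorem \ref{thm:ex}, take $\theta=ah$. Clipping at $\hat a\le a$ gives an error of at most $\min(|\Delta_{jk}|,2a)$ where $|(A_0)_{jk}|\le\hat a$, and at most $2a$ elsewhere. By exchangeability, a new observation exceeds $\hat a$ in absolute value with probability at most $1/(n+1)$. So the entries of the second kind add at most $4\mu a^2/n$ to the risk.
\end{proof}

The proof of Lemma \ref{lem:gen} uses five lemmas, which are proved in the following subsections under the same assumptions. Let $\beta^2$ be the maximum, over all rows and columns, of the sum of $Y_i^2$ over the observations in that row or column.

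\begin{lemma}[Implicit constraint]\label{lem:diag}
If $\Ah$ is stationary, then $\max_jW(\Ah)_{jj}\le\beta$, and hence $\|\Ah\|_\infty\le\beta$. Moreover, $\Pb(\beta>\beta_0)\le d^{-10}$ for some $\beta_0=Csh\ge a$.
\end{lemma}

\begin{lemma}[Approximate certificate]\label{lem:cert}
Put $z_i=\Phi_{jk}/(nP_{jk})$ when $X_i=e_je_k^T$, and let $Z=\cX^*z$. Then $\Eb Z=\Phi$ and $\Eb|z|^2\le\kappa$. The nonnegative random variable
\[
\Gamma=\sup_{W\in\cE}\big\{\la Z-\Phi,W^\circ\ra-\tfrac12\la S,W\ra\big\}
\]
satisfies $\Eb\Gamma\le73\kappa$.
\end{lemma}

\begin{lemma}[Truncated loss]\label{lem:rsc}
There is a random variable $\Theta\ge0$ with $\Eb\Theta\lesssim rd$ such that, for all $B\in\Rb^{m_1\times m_2}$ and $b>0$,
\[
\frac n5\sum_{j,k}P_{jk}\min(B_{jk}^2,b^2)\le|\cX B|^2+Cbh\,\rho(B)+b^2\Theta .
\]
\end{lemma}

\begin{lemma}[Quadratic loss]\label{lem:rsc2}
Fix $B_0$ with $\|B_0\|_\infty\le1$. There is a random variable $\Theta'\ge0$ with $\Eb\Theta'\lesssim\ell^2\kappa$ such that, for all $W\in\cE$ and $B=W^\circ-B_0$,
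\[
n\sum_{j,k}P_{jk}B_{jk}^2\le144|\cX B|^2+C\ell^2\la S,W\ra+\Theta' .
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
There are a constant $c_0\ge1$ and a random variable $\nu\ge0$ with $\Eb\nu^2\lesssim rd$ such that, for all $B\in\Rb^{m_1\times m_2}$,
\[
\la\xi,\cX B\ra\le\sigma\nu|\cX B|+c_0\sigma h\,\rho(B).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
We first work on the event where \eqref{eq:basic} holds and $\beta\le\beta_0$. Put $u=\cX\Delta$. By Lemma \ref{lem:diag}, $W(\Ah)/\beta_0\in\cE$. The definition of $\Gamma$ then gives
\[
\la Z-\Phi,\Ah\ra\le\tfrac12\Psi(\Ah)+\beta_0\Gamma .
\]
It follows that
\begin{align}
\|\Ah\|_*-\|A_0\|_*
&=\Psi(\Ah)-R_r+\la z,u\ra-\la Z-\Phi,\Ah\ra+\la Z-\Phi,A_0\ra\notag\\
&\ge\tfrac12\Psi(\Ah)-R_r-|z||u|-\beta_0\Gamma-|\la Z-\Phi,A_0\ra| .\label{eq:growth}
\end{align}
We have $\rho(\Delta)\le\Psi(\Ah)+R_r$. So \eqref{eq:basic} and Lemma \ref{lem:noise} imply
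\begin{equation}\label{eq:basic2}
\tfrac12|u|^2+\theta(\|\Ah\|_*-\|A_0\|_*)\le\la\xi,u\ra
\le\frac{\theta\nu}h|u|+\frac\theta4\big(\Psi(\Ah)+R_r\big).
\end{equation}
Define
\[
\omega=|z|+\nu/h,\qquad G=\beta_0\Gamma+|\la Z-\Phi,A_0\ra|+2R_r,\qquad D=\alpha h\omega^2+G .
\]
Combining \eqref{eq:growth} and \eqref{eq:basic2}, we get
\[
\tfrac12|u|^2+\tfrac\theta4\Psi(\Ah)\le\theta\omega|u|+\theta G\le\tfrac14|u|^2+\theta^2\omega^2+\theta G .
\]
Since $0<\theta\le\alpha h$, this yields
\begin{equation}\label{eq:local}
|u|^2\le4\alpha hD,\qquad\Psi(\Ah)\le4D,\qquad\rho(\Delta)\le5D .
\end{equation}
We have $\Eb\omega^2\lesssim\kappa+rd/h^2\lesssim\kappa$. The variance of $\la Z,A_0\ra$ is at most $a^2\Eb|z|^2\le a^2\kappa^2$. Hence $\Eb D\lesssim\alpha h\kappa+R_r$, and
\begin{equation}\label{eq:ED}
\alpha h\,\Eb D\lesssim\mu\alpha^2rM+\alpha hR_r=n\varepsilon(\alpha)/\mu .
\end{equation}

Apply Lemma \ref{lem:rsc} with $B=\Delta$ and $b=2a$. Apply Lemma \ref{lem:rsc2} with $W=W(\Ah)/\beta_0$ and $B_0=A_0/\beta_0$, and multiply by $\beta_0^2$. Using \eqref{eq:local}, we obtain
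\[
n\sum_{j,k}P_{jk}\min(\Delta_{jk}^2,4a^2)\lesssim\alpha hD+a^2\Theta,\qquad
n\sum_{j,k}P_{jk}\Delta_{jk}^2\lesssim\ell^2\alpha hD+\beta_0^2\Theta' .
\]
Both $a^2rd$ and $\beta_0^2\kappa$ are $\lesssim\mu\alpha^2rM$. By \eqref{eq:ED} and $P_{jk}\ge1/(\mu m_1m_2)$, the event under consideration contributes at most the claimed amounts.

Its complement has probability $\lesssim d^{-10}$. We always have $\|\Delta\|_\infty\le\beta+a\le|Y|+a$, and $\Eb|Y|^4\lesssim s^4n^2$. By Cauchy--Schwarz, the complement contributes $\lesssim s^2nd^{-5}\le s^2/n$ to either bound.
\end{proof}

\subsection{Proof of the implicit constraint}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
Every $\hat Z\in\partial\|\Ah\|_*$ satisfies $\|\hat Z\|\le1$ and $\hat Z\Ah^T=(\Ah\Ah^T)^{1/2}$. Take $\hat Z$ as in the definition of stationarity. Summing over the observed entries of row $j$, we get
\[
\big((\Ah\Ah^T)^{1/2}\big)_{jj}=\sum_k\hat Z_{jk}\Ah_{jk}\le\sum_k\hat Z_{jk}\bar Y_{jk}
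\le\Big(\sum_k\bar Y_{jk}^2\Big)^{1/2}\le\beta .
\]
Columns are treated in the same way. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry, so $\|\Ah\|_\infty\le\beta$.

By Assumption \ref{as:noise}, $\Eb[\exp(cY_i^2/s^2)\mid X_i]\le2$ for some $c>0$. Let $Q$ be the sum of $Y_i^2$ over a given row or column. Then $\Eb\exp(cQ/s^2)\le(1+L_2/m)^n\le\exp(L_2h^2)$. Since $h^2\ge\log d$, Markov's inequality and a union bound finish the proof.
\end{proof}

The example in Section \ref{sec:intro} has $\|\Ah\|_\infty=\beta$, so the deterministic part of the lemma is sharp.

\subsection{Proof of the approximate certificate}\label{sec:cert}

Let $\cK_t=\{W\succ0:\max_jW_{jj}\le t\}$, and define
\[
H(W)=\tfrac12\la S,W\ra-\log\det W .
\]
Each $\cK_t$ is bounded, and $H$ tends to infinity near singular matrices. So all the extrema below are attained. The strong convexity of $-\log\det$ on such sets has been used in online learning \cite{Christiano,MHaT}. The use of a strongly convex function to bound a supremum follows \cite{KST}.

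\begin{lemma}\label{lem:H}
\textup{(i)} Let $\tilde H$ be $H$ plus a linear function, and let $W_1$ minimize $\tilde H$ over a convex subset of $\cK_6$. Then $\tilde H(W)\ge\tilde H(W_1)+\|W-W_1\|_\infty^2/72$ on that subset.

\textup{(ii)} There is a deterministic matrix $W_*$ such that, for every $W\in\cE$, we have $W+W_*\in\cK_6$ and
\[
H(W+W_*)\le\min_{\cK_6}H+r+\tfrac12\la S,W\ra .
\]
\end{lemma}

\begin{proof}
(i) The second derivative of $H$ at $W$ in a symmetric direction $E$ is $\|W^{-1/2}EW^{-1/2}\|_F^2$. For $W\in\cK_6$,
\[
|E_{jk}|=|\la W^{1/2}e_j,(W^{-1/2}EW^{-1/2})W^{1/2}e_k\ra|\le6\|W^{-1/2}EW^{-1/2}\|_F .
\]
The claim follows from Taylor's formula and the first-order condition at $W_1$.

(ii) Let $W_*$ minimize $H$ over $\cK_5$. The Karush--Kuhn--Tucker conditions give a diagonal matrix $\Lambda\succeq0$ with
\[
W_*^{-1}=S/2+\Lambda,\qquad \la\Lambda,W_*\ra=5\tr\Lambda .
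\]
We claim that $\tr\Lambda\le r$. Let $\Pi$ be the projection onto $\ker S$, and put $W_2=(S/2+\Lambda+\Pi/4)^{-1}$. Then $W_2\preceq4I$, and $W_*-W_2$ is positive semidefinite of rank at most $r$. Since $\Lambda\preceq W_*^{-1}$,
\[
\Lambda^{1/2}(W_*-W_2)\Lambda^{1/2}\preceq\Lambda^{1/2}W_*\Lambda^{1/2}\preceq I .
\]
The matrix on the left therefore has trace at most $r$. Thus $5\tr\Lambda\le r+\la\Lambda,W_2\ra\le r+4\tr\Lambda$, which proves the claim.

By convexity, every $W'\in\cK_6$ satisfies
\[
H(W')\ge H(W_*)-\la\Lambda,W'-W_*\ra\ge H(W_*)-\tr\Lambda\ge H(W_*)-r .
\]
Finally, $\det(W+W_*)\ge\det W_*$ for $W\succeq0$, so $H(W+W_*)\le H(W_*)+\frac12\la S,W\ra$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Clearly $\Eb[z_iX_i]=\Phi/n$. Since $\|\Phi\|_F^2=r$, we have $\Eb|z|^2=\sum_{j,k}\Phi_{jk}^2/(nP_{jk})\le\kappa$. For $B\in\Rb^{m_1\times m_2}$, define
\[
F(B)=\max_{W\in\cK_6}\{\la B,W^\circ\ra-H(W)\},
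\]
and let $W_B$ be the maximizer. Write $\|\cdot\|_1$ for the sum of the absolute entries. By Lemma \ref{lem:H}(i),
\begin{align*}
F(B+E)&\le F(B)+\la E,W_B^\circ\ra+\sup_{t\ge0}\{t\|E\|_1-t^2/72\}\\
&=F(B)+\la E,W_B^\circ\ra+18\|E\|_1^2 .
\end{align*}
The matrices $E_i=z_iX_i-\Phi/n$ are independent and centered, and $\Eb\|E_i\|_1^2\le\Eb(|z_i|+\Eb|z_i|)^2\le4\Eb z_i^2$. Add them one at a time. Each linear term has mean zero, so
\[
\Eb F(Z-\Phi)\le F(0)+72\kappa .
\]
On the other hand, insert the matrices $W+W_*$, $W\in\cE$, in the definition of $F(Z-\Phi)$. Lemma \ref{lem:H}(ii) gives
\[
F(Z-\Phi)\ge\Gamma+\la Z-\Phi,W_*^\circ\ra+F(0)-r .
\]
Taking expectations, we obtain $\Eb\Gamma\le72\kappa+r\le73\kappa$.
\end{proof}

\subsection{Proof of restricted strong convexity for the truncated loss}

Without incoherence, the sampling operator need not be injective on $T$. As a substitute, we show that one part of the sample dominates another on $T$, after $O(\dim T)$ points are discarded. The proof combines the leverage score bound for uniform samples in \cite{CLMMPS} with a determinant potential as in \cite{CMP}.

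\begin{lemma}\label{lem:dom}
Let $x_i\in\Rb^p$, $i\in I_1\cup I_2\cup I_3$, be i.i.d.\ vectors with finitely many possible values. Here $I_1,I_2,I_3$ are disjoint sets of size $q$. There is a set $J\subset I_3$, determined by the vectors, such that $\Eb|J|\le8p$ and
\[
\sum_{i\in I_3\setminus J}x_ix_i^T\preceq4\sum_{i\in I_1\cup I_2}x_ix_i^T .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{i\in I_1}x_ix_i^T$. Put $\tau(x)=x^T\Sigma^\dagger x$ if $x$ lies in the range of $\Sigma$, and $\tau(x)=\infty$ otherwise. Add an independent copy $x$ to the first block. Its leverage score among the $q+1$ vectors is $\tau(x)/(1+\tau(x))$, read as $1$ if $\tau(x)=\infty$. The $q+1$ scores are exchangeable and their sum is at most $p$. Hence
\begin{equation}\label{eq:lev}
\Eb\min(1,\tau(x))\le2p/q .
\end{equation}
So $J_0=\{i\in I_3:\tau(x_i)>1\}$ has expected size at most $2p$.

Map each vector $x$ in the second and third blocks to $(\Sigma^\dagger)^{1/2}x\,\ind\{\tau(x)\le1\}$. Call the images $y_1,\dots,y_q$ and $y_1',\dots,y_q'$. They are i.i.d.\ given the first block. Starting from $Q_0=I$, define
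\[
u_t=y_t^TQ_{t-1}^{-1}y_t,\qquad u_t'=(y_t')^TQ_{t-1}^{-1}y_t',\qquad
Q_t=Q_{t-1}+y_ty_t^T-\tfrac14y_t'(y_t')^T\ind\{u_t'\le1\}.
\]
Each $Q_t$ is positive definite. The determinant formula for a rank-one update gives
\begin{align*}
\log\det Q_t-\log\det Q_{t-1}&\ge\log(1+u_t)+\log\big(1-\tfrac14u_t'\ind\{u_t'\le1\}\big)\\
&\ge(\log2)\min(1,u_t)-\tfrac13\min(1,u_t').
\end{align*}
The variables $u_t$ and $u_t'$ have the same law, and $\log2>2/3$. So the expected increment is at least $\Pb(u_t'>1)/3$. Also $\log\det Q_q\le\sum_t|y_t|^2$, which has mean at most $2p$ by \eqref{eq:lev}. Therefore $\sum_t\Pb(u_t'>1)\le6p$.

Let $J$ consist of $J_0$ and the indices of $I_3$ with $u_t'>1$. Then $\Eb|J|\le8p$, and the matrix inequality follows from $\Sigma^{1/2}Q_q\Sigma^{1/2}\succeq0$.
\end{proof}

We also need a spectral norm bound, which is proved in Section \ref{sec:spec}.

\begin{lemma}\label{lem:spec}
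There are a constant $c_1\ge1$ and an event $\cG$, determined by $X_1,\dots,X_n$, with $\Pb(\cG^c)\le d^{-10}$ and the following property. For any fixed design in $\cG$ and any centered Gaussian vector $w\in\Rb^n$ with covariance $\preceq I$,
\[
\Pb(\|\cX^*w\|>c_1h)\le d^{-10},\qquad\Eb(\|\cX^*w\|-c_1h)_+\le hd^{-10}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rsc}]
By scaling $B$, it suffices to treat $b=1$. Put $\psi(x)=\min(x^2,1)$ and $B_i=\la X_i,B\ra$. Take disjoint blocks $I_1,I_2,I_3$ of size $q=\lfloor n/3\rfloor\ge n/5$. With $c_2=4\sqrt{\pi/2}$, define
\[
Q(B)=\sum_{i\in I_1\cup I_2}B_i^2+\sqrt5\,c_1c_2h\,\rho(B),\qquad
\Theta=\sup_B\Big\{q\sum_{j,k}P_{jk}\psi(B_{jk})-\sum_{i\in I_3}\psi(B_i)-Q(B)\Big\}.
\]
The inequality of the lemma holds with this $\Theta\ge0$, so we only have to bound its mean. The expression in braces is negative if $\rho(B)>n$. We therefore restrict all suprema below to $\rho(B)\le n$.

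The penalty $Q$ is independent of the third block. Symmetrization with independent signs $\epsilon_i$ gives
\begin{equation}\label{eq:sym}
\Eb\Theta\le\Eb\sup_B\Big\{2\sum_{i\in I_3}\epsilon_i\psi(B_i)-Q(B)\Big\}.
\end{equation}
Designs outside $\cG$ contribute at most $2nd^{-10}$. Fix a design in $\cG$. Let $J$ be the set given by Lemma \ref{lem:dom} for the orthogonal projections of the $X_i$ onto $T$. The terms with $i\in J$ contribute at most $2|J|$.

For the other terms we use the contraction principle with a penalty \cite[Lemma 5]{MZ}. It states that if $\varphi$ is $L$-Lipschitz, then for any function $Q$,
\[
\Eb_\epsilon\sup_B\Big\{\sum_i\epsilon_i\varphi(B_i)-Q(B)\Big\}\le\Eb_\epsilon\sup_B\Big\{L\sum_i\epsilon_iB_i-Q(B)\Big\}.
\]
We apply it to $\varphi=2\psi$, with $L=4$. We then replace the signs by standard Gaussian variables $g_i$, using Jensen's inequality. For the fixed design, the right side of \eqref{eq:sym} is thus at most
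\begin{equation}\label{eq:gauss}
2|J|+\Eb_g\sup_B\big\{c_2\la g,\cX_3B\ra-Q(B)\big\},
\end{equation}
where $\cX_3B=(B_i)_{i\in I_3\setminus J}$.

Next we move the Gaussian vector to the first two blocks. Put $\cX_{12}B=(B_i)_{i\in I_1\cup I_2}$. Lemma \ref{lem:dom} says that $|\cX_3B|\le2|\cX_{12}B|$ for $B\in T$. So there is a linear map $\mathcal L$, with norm at most $2$ and rank at most $\dim T$, such that $\cX_3=\mathcal L\cX_{12}$ on $T$. The matrix
\[
N=\cX_3^*g-\cX_{12}^*\mathcal L^Tg
\]
is orthogonal to $T$. Hence, for every $B$,
\[
\la g,\cX_3B\ra=\la\mathcal L^Tg,\cX_{12}B\ra+\la N,B\ra\le|\mathcal L^Tg|\,|\cX_{12}B|+\|N\|\rho(B).
\]
The supremum in \eqref{eq:gauss} is therefore at most
\[
\tfrac14c_2^2|\mathcal L^Tg|^2+c_2n\big(\|N\|-\sqrt5\,c_1h\big)_+ .
\]
The first term has mean at most $c_2^2\dim T$. For the second, $N=\cX^*w$, where $w$ consists of $-\mathcal L^Tg$, $g$ and zeros. This vector has covariance $\preceq5I$, so by Lemma \ref{lem:spec} the mean is $\lesssim nhd^{-10}\le1$. Averaging over the design and using $\Eb|J|\le8\dim T$, we conclude that $\Eb\Theta\lesssim rd$.
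\end{proof}

\subsection{Proof of restricted strong convexity for the quadratic loss}

We use the function $H$ to build covers by a mistake bound, in the manner of \cite{Zhang}. We then sum over scales, as in the theory of optimistic rates \cite{SST}. This is the only place where a logarithm is lost.

\begin{proof}[Proof of Lemma \ref{lem:rsc2}]
Let $X_1',\dots,X_n'$ be an independent copy of the design. Condition on the unordered pairs $\{X_i,X_i'\}$. This fixes the set $\Omega$ of at most $2n$ entries that occur in either sample. Fix $\delta\in(0,1]$.

\emph{A cover.} Given $W\in\cE$, put $W'=W+W_*\in\cK_6$, and start with an empty list of constraints. Let $\tilde W$ minimize $H$ over $\cK_6$ subject to the list. Suppose that $\tilde W^\circ$ and $(W')^\circ$ differ by more than $\delta$ at some entry of $\Omega$. Choose an interval $[t\delta/2,(t+1)\delta/2]$, $t\in\mathbb Z$, that contains this entry of $(W')^\circ$. Add the constraint that the entry lies in this interval, and repeat.

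Each new constraint moves the minimizer by at least $\delta/2$ in $\|\cdot\|_\infty$. By Lemma \ref{lem:H}(i), it raises the minimum by at least $\delta^2/288$. The matrix $W'$ always remains feasible. By Lemma \ref{lem:H}(ii) and $r\le\kappa$, the procedure stops after
\begin{equation}\label{eq:steps}
v\le288\big(\la S,W\ra+\kappa\big)/\delta^2
\end{equation}
steps. At that point, $\tilde B=\tilde W^\circ-W_*^\circ-B_0$ is within $\delta$ of $B=W^\circ-B_0$ on $\Omega$.

Let $\cC_v$ be the set of matrices $\tilde B$ that can result from $v$ steps. The output is determined by $v$ distinct entries of $\Omega$ and one of at most $26/\delta$ intervals for each. So $|\cC_0|\le1$, and $|\cC_v|\le\binom{2n}v(26/\delta)^v\le(150n/(v\delta))^v$ for $v\ge1$. Put $v_0=\kappa/\delta^2$. Since $v\log(v_0/v)\le v_0$, we get
\begin{equation}\label{eq:entropy}
\log|\cC_v|\le v\log(150n\delta/\kappa)+v_0\le C\ell v+\kappa/\delta^2 .
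\end{equation}

\emph{One scale.} For a fixed matrix $\tilde B$, let
\[
N(\tilde B)=\sum_{i=1}^n\big(\ind\{|\la X_i',\tilde B\ra|>2\delta\}-3\cdot\ind\{|\la X_i,\tilde B\ra|>2\delta\}\big).
\]
The orders within the pairs are independent and uniform, and $(e^{1/2}+e^{-3/2})/2\le1$. Hence $e^{N(\tilde B)/2}$ has conditional mean at most $1$. By Jensen's inequality, the nonnegative variable
\[
\Upsilon_\delta=2\log\Big(1+\sum_{v\ge0}\ \sum_{\tilde B\in\cC_v}\frac{e^{N(\tilde B)/2}}{2^{v+1}|\cC_v|}\Big)
\]
has mean at most $2$. For $\tilde B\in\cC_v$, we have $N(\tilde B)\le\Upsilon_\delta+2\log|\cC_v|+2(v+1)$. Together with \eqref{eq:steps} and \eqref{eq:entropy}, this shows that for all $W\in\cE$,
\begin{equation}\label{eq:scale}
\#\{i:|\la X_i',B\ra|>3\delta\}\le3\,\#\{i:|\la X_i,B\ra|>\delta\}+\frac{C\ell(\la S,W\ra+\kappa)}{\delta^2}+\Upsilon_\delta .
\end{equation}

\emph{All scales.} Let $\delta$ run through $1,\frac12,\frac14,\dots,\delta_0$, where $\delta_0$ is the first value with $n\delta_0^2\le\kappa$. There are at most $C\ell$ values. For $|x|\le2$,
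\[
x^2\le9\delta_0^2+36\sum_\delta\delta^2\ind\{|x|>3\delta\},\qquad
\sum_\delta\delta^2\ind\{|x|>\delta\}\le\tfrac43x^2 .
\]
Multiply \eqref{eq:scale} by $36\delta^2$ and sum over $\delta$. Since $\|B\|_\infty\le2$, we obtain
\[
\sum_{i=1}^n\la X_i',B\ra^2\le144|\cX B|^2+C\ell^2\big(\la S,W\ra+\kappa\big)+36\sum_\delta\delta^2\Upsilon_\delta .
\]
Taking the expectation over $X_1',\dots,X_n'$ proves the lemma.
\end{proof}

\subsection{Spectral norms and the noise term}\label{sec:spec}

We use the following consequence of \cite[Theorem 3.1]{BvH}. If an $m_1\times m_2$ matrix $N$ has independent $N(0,b_{jk}^2)$ entries, then
\begin{equation}\label{eq:bvh}
\Eb\|N\|\lesssim\max_j\Big(\sum_kb_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_jb_{jk}^2\Big)^{1/2}+\max_{j,k}|b_{jk}|\sqrt{\log d}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
Let $n_{jk}$ be the number of observations of entry $(j,k)$. Let $\cG$ be the event that all row and column sums of $(n_{jk})$ are at most $Ch^2$, and that $\max n_{jk}\le Ch^2/\log d$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. Since $h^2/\log d\ge\log d$, Assumption \ref{as:X} and a union bound give $\Pb(\cG^c)\le d^{-10}$ for large $C$.

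Fix a design in $\cG$. Adding an independent centered Gaussian vector to $w$ turns it into a standard Gaussian vector $g$. The entries of $\cX^*g$ are independent with variances $n_{jk}$. Jensen's inequality and \eqref{eq:bvh} give $\Eb\|\cX^*w\|\le\Eb\|\cX^*g\|\le Ch$. The map $w\mapsto\|\cX^*w\|$ is Lipschitz with constant $(\max n_{jk})^{1/2}\lesssim h/\sqrt{\log d}$. By Gaussian concentration,
\[
\Pb\big(\|\cX^*w\|>(C+t)h\big)\le\exp(-ct^2\log d),\qquad t\ge0 .
\]
Both claims follow for large $c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
If $\sigma=0$, take $\nu=0$. Otherwise, condition on the design. We first recall that there is $K_0=K_0(L_1)\ge1$ such that
\begin{equation}\label{eq:cx}
\Eb f(\xi/\sigma)\le\Eb f(K_0g)
\end{equation}
for every convex $f:\Rb^n\to\Rb$, where $g$ is standard Gaussian. By independence, it suffices to check this for one coordinate. Let $\xi'$ be an independent copy of $\xi$. The variable $\zeta=(\xi-\xi')/\sigma$ is symmetric and sub-Gaussian, so $|\zeta|$ is stochastically dominated by $C(1+|g|)$. For a random sign $\epsilon$, the function $t\mapsto\Eb f(t\epsilon)$ is nondecreasing on $t\ge0$. With Jensen's inequality, this gives
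\[
\Eb f(\xi/\sigma)\le\Eb f(\zeta)\le\Eb f\big(C\epsilon(1+|g|)\big)\le\tfrac12\Eb f(2C\epsilon)+\tfrac12\Eb f(2Cg)\le\Eb f(3Cg).
\]

Now put $c_0=K_0c_1$ and
\[
f(w)=\sup_B\big\{\la w,\cX B\ra-\tfrac12|\cX B|^2-c_0h\,\rho(B)\big\}.
\]
This function is convex, and $0\le f(w)\le|w|^2/2$. Replacing $B$ by $tB$ and optimizing over $t>0$ shows that the inequality of the lemma holds with $\nu^2=2f(\xi/\sigma)$.

Let $\Pi$ be the orthogonal projection of $\Rb^n$ onto $\cX(T)$. The matrix $\cX^*(I-\Pi)g$ is orthogonal to $T$. When its spectral norm is at most $c_1h$, we have $\la g,\cX B\ra\le|\Pi g||\cX B|+c_1h\rho(B)$ for all $B$, and so $2f(K_0g)\le K_0^2|\Pi g|^2$. By Lemma \ref{lem:spec}, this fails with probability at most $2d^{-10}$ over $g$ and the design. Using \eqref{eq:cx} and Cauchy--Schwarz, we get $\Eb\nu^2\lesssim\dim T+nd^{-5}\lesssim rd$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:low}}

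We may assume that $m_1=m$. The hypothesis implies $n\ge rM$. Choose $r$ disjoint groups of $t$ rows, and call the intersection of a group with a column a cell. Fill each of the $rM$ cells with an independent uniform value in $\{-\eta,\eta\}$, and set the other entries to zero. The resulting matrix has rank at most $r$. We bound the Bayes risk from below.

If $\sigma\le a$, take $\eta=a$ and $t=\lfloor m_1m_2/n\rfloor$, so that $1\le t\le m/r$. A given cell is unobserved with probability at least $(1-1/n)^n\ge1/4$. The Bayes risk is therefore at least $a^2rMt/(4m_1m_2)\ge a^2rM/(8n)$.

If $\sigma>a$, take $\eta=\sigma\sqrt{rM/n}\le a$ and $t=\lfloor m/r\rfloor$. The cells cover at least half of the matrix. With probability at least $1/2$, a given cell is observed at most $2n/(rM)$ times. In that case, the Kullback--Leibler divergence between the laws of its observations under the two signs is at most $4$. By the two-point bound, each entry of the cell has Bayes risk at least $c\eta^2$. \qed

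\section{Conclusion}\label{sec:conc}

We studied three nuclear norm programs with no entrywise constraint and no incoherence assumption. For bounded low-rank matrices, uniform sampling, sub-Gaussian noise and $m\log^2d\le n\le m_1m_2$, their clipped solutions attain the minimax rate in expectation. The programs bound the diagonal of their own semidefinite lifts, and this weak form of boundedness is enough for a one-step dual certificate.

Three questions remain open. First, we have not determined whether the factor $\log^2(n/m)$ for the unclipped solutions is needed. Second, our argument does not give deviation bounds at confidence $1-1/d$, because the certificate can have heavy tails for coherent targets. Third, we have not treated the Huber estimator of \cite{LW}, which allows noise with only two moments.

\end{document}
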